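# Column-Row-wise Coded Exposure Asymptotically Matches Pixel-wise Coding for Log-Concave Video Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—High frame rate video can be acquired by $K$ slow cameras that modulate their exposures at random. Modulating every pixel independently is expensive. Column-row-wise coding uses only one control signal per row and per column, yet it performs equally well in simulations. We prove such an equivalence for signed exposures, Gaussian noise of variance $\sigma^2\le1$, and optimal Bayesian recovery. For every log-concave distribution of videos with intensities in $[-1,1]$, column-row-wise coding with $K+O(\epsilon^{-4}(K/\sigma^2)^{2/3})$ cameras attains, up to $\epsilon$, the mean squared error of pixel-wise coding with $K$ cameras, and conversely. The overhead does not depend on the model, the sensor size or the number of frames. The same holds for control signals generated from logarithmically many random bits. For strongly log-concave models, with more frames than cameras and at most exponentially many pixels, we determine the common error. If such a model is also spatially stationary, this error asymptotically equals that of a dense random matrix. An example shows that the equivalence can fail when a fixed video is recovered by a convex program.

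**Index Terms**—High frame rate video, coded acquisition, log-concave distributions, universality, stochastic localization.

## I. Introduction

Coded exposure lets a slow sensor record a fast scene. Each pixel accumulates a randomly modulated sum of $T$ consecutive frames, and a model of the video is used to separate the frames afterwards [1], [2]. The main hardware cost is the circuitry that delivers a separate modulation sequence to each of the $N_xN_y$ pixels.

Pournaghi and Wu [1] proposed an array of $K$ cameras in which each pixel is switched by the exclusive OR of a row signal and a column signal. This reduces the number of control lines to $N_x+N_y$. In their table of experiments, column-row-wise and pixel-wise coding never differ by more than 0.16 dB, whereas one shutter per camera loses about 3 to 20 dB. They supported the observation with a restricted isometry argument for Fourier-sparse videos. That argument conditions on a $T\times N_x$ matrix with entries $\pm T^{-1/2}$ having norm at most 2, which is possible only if $N_x\le4T$. Moreover, two sufficient conditions with logarithmic slack cannot show that two errors coincide.

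The question behind their work is whether cheap control costs anything, for whichever video model one adopts. The difficulty is a shortage of randomness. A column-row-wise system is specified by $KT(N_x+N_y)$ bits, far fewer than its number of measurements. An undesirable event that can occur at all has probability at least $2^{-KT(N_x+N_y)}$, so a union bound over a rich class of videos is not available.

In this paper we answer the question for log-concave models. These include the Gibbs distributions of all convex regularizers, such as total variation, the analysis operator of [1] and nuclear norms. We show that the two designs capture the same information up to $O((K/\sigma^2)^{2/3})$ nats per pixel. For bounded videos they also reach the same optimal error with asymptotically the same number of cameras. No locality, sparsity or independence of the video is assumed.

Eftekhari *et al.* proved restricted isometry bounds for independent pixel codes [3]. Jalali and Yuan [4] and Zhao and Jalali [5] bounded the error for general compressible videos, using independent or Markov masks. Precise analyses for independent Gaussian blocks appear in [6], [7]. The universality theorems closest to ours require independent matrix entries [8], [9] or independent signal coordinates [10]. Spectral universality [11] allows dependent entries, but spectra determine the information only for Gaussian models. To our knowledge, no earlier theorem treats general log-concave signals together with measurements as dependent as these.

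The main step is a central limit theorem for the entire image produced by one camera. It is related to Klartag's theorem on random projections of convex bodies [12], but here the projection is block diagonal and only its first four moments are controlled. We use Eldan's stochastic localization [13] and the martingale coupling idea of Eldan, Mikulincer and Zhai [14]. The idea of computing information one measurement at a time through a conditional central limit theorem comes from Reeves and Pfister [15], who treated Gaussian matrices and i.i.d. signals. To pass from information to error we use Guan's bound [16], which was the key to Bourgain's slicing problem [17]. Our error formula extends that of [15] and uses the adaptive interpolation method of Barbier and Macris [18].

Section II describes the acquisition and video models. Section III compares the information captured by different designs, and Section IV compares and computes their recovery errors. Section V discusses hardware consequences and limits, and Section VI concludes. The proofs are in the appendices.

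## II. Multiple Coded Exposures of a Random Video

Let $P=N_xN_y$ and $N=PT$. A video is a vector $f=(f_p)_{p=1}^P\in\mathbb R^N$, where $f_p\in\mathbb R^T$ is the time series of pixel $p$. A camera has a mask $\xi\in\{-1,1\}^{P\times T}$ and records

$$
y(p)=\frac1{\sqrt T}\sum_{t=1}^T\xi(p,t)f_p(t)+\sigma z(p),\qquad 1\le p\le P. \tag{1}
$$

Here $\sigma>0$. Throughout, $z$ denotes a fresh standard Gaussian vector. We write (1) as $y=Af+\sigma z$, where $A$ is a $P\times N$ block diagonal matrix. Signed exposures can be formed from on/off exposures by subtraction [1]; we take the signed readings, with independent noise, as the model.

A *design* $\mathcal D$ is a distribution of masks. The $K$ cameras draw their masks from $\mathcal D$ independently of each other and of $f$. The decoder knows the masks.

**Definition.** A design is *admissible* if every set of at most four entries of $\xi$ that lies within two pixels consists of independent uniform signs.

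In the *pixel-wise* design all entries are independent uniform signs. In the *column-row-wise* design, $\xi((u,v),t)=r(u,t)c(v,t)$, where $r$ and $c$ consist of independent uniform signs. Two different pixels differ in their row or their column, so their exposure sequences are independent. Both designs are therefore admissible. Frame-wise coding, in which all pixels share one sequence, is not.

**Definition.** For $s\ge0$, a distribution is *$s$-strongly log-concave* if it has a density $e^{-U}$ on an affine subspace and $U(x)-s\|x\|^2/2$ is convex. The value $U=+\infty$ is allowed. For $s=0$ it is called *log-concave*.

With $Y$ denoting the readings of all $K$ cameras and $\Xi$ their masks, the two figures of merit are

$$
I_{\mathcal D}(K)=I(f;Y\mid\Xi),\qquad
\mathrm{mse}_{\mathcal D}(K)=\frac1N\,\mathbb E\big\|f-\mathbb E[f\mid Y,\Xi]\big\|^2 .
$$

The first is the captured information in nats. The second is the smallest mean squared error of any decoder.

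## III. Information Captured by Pixel-wise and Column-row-wise Exposures

The first result also covers mixtures of log-concave models.

**Theorem 1.** *Suppose that $\mathbb E\|f-\mathbb Ef\|^2\le N$, and that $f$ is log-concave conditionally on a discrete variable $\omega$ of entropy $H(\omega)$. For any two admissible designs and all $K,T,P$,*

$$
|I_{\mathcal D}(K)-I_{\mathcal D'}(K)|\le H(\omega)+7P\,(K/\sigma^2)^{2/3}. \tag{2}
$$

For a log-concave model, $H(\omega)=0$. The system takes $KP$ measurements, so the difference per measurement is at most $7\sigma^{-4/3}K^{-1/3}$, whatever the values of $T$ and $P$.

The variable $\omega$ can describe object boundaries or motion fields, given which the texture is log-concave. It can also be the support of a sparse representation with log-concave coefficients. Such nonconvex structure changes the comparison by no more than its description length.

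The reason for (2) is as follows. Suppose that the current posterior is strongly log-concave and that pixel $p$ has average variance $v_p$. The output of one more admissible camera is then close to a vector of independent Gaussians with variances $v_p+\sigma^2$. The camera therefore contributes about $\frac12\sum_p\log(1+v_p/\sigma^2)$ nats, regardless of its design. Appendix A makes this precise.

## IV. Model-based Video Recovery

Equal information does not by itself imply equal error, because a few nats can account for much of the variance of a video. The next theorem shows that a small number of additional cameras removes this obstacle.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be log-concave and supported in $[-1,1]^N$. Let $\sigma,\epsilon\in(0,1]$ and $K\ge1$, and let $\mathcal D,\mathcal D'$ be admissible. For all $T$ and $P$, and every integer $J\ge C\epsilon^{-4}(K/\sigma^2)^{2/3}$,*

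$$
\mathrm{mse}_{\mathcal D}(K+J)\le\mathrm{mse}_{\mathcal D'}(K)+\epsilon .
$$

For fixed $\sigma$ and $\epsilon$, the relative overhead $J/K$ tends to zero. Since the two designs can be interchanged, their curves of error against number of cameras agree asymptotically. The proof is in Appendix B.

Under a stronger assumption we can identify the common curve. For $\lambda\in(0,\infty)^P$, consider the denoising problem in which each $f_p$ is observed as $\sqrt{\lambda_p}\,f_p+z_p$. Let $I_G(\lambda)$ be its mutual information, and let $e_p(\lambda)$ be its optimal mean squared error per frame at pixel $p$. Define

$$
\Psi(\lambda)=I_G(\lambda)+K\sum_p\psi\!\left(\frac{\sigma^2T\lambda_p}{K}\right),
\qquad \psi(x)=\frac{x-1-\log x}{2}.
$$

**Theorem 3.** *Let $f$ be $\alpha$-strongly log-concave with $\alpha>0$, and suppose that $1\le K\le T$ and $\log P\le T$. Then $\Psi$ has a unique minimizer $\lambda^*$, which satisfies*

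$$
\lambda_p^*=\frac{K}{T\,(\sigma^2+e_p(\lambda^*))}. \tag{3}
$$

*For every admissible design,*

$$
\frac{|I_{\mathcal D}(K)-\Psi(\lambda^*)|}{N}\le\frac{C}{T^{1/2}},
\qquad
\Big|\mathrm{mse}_{\mathcal D}(K)-\frac1P\sum_pe_p(\lambda^*)\Big|\le\frac{C}{T^{1/6}}, \tag{4}
$$

*where $C$ depends only on $\alpha$ and $\sigma$. If the law of $f$ is also invariant under cyclic shifts of the sensor, then (4) remains true when the cameras are replaced by a dense $KP\times N$ matrix with independent uniform entries $\pm N^{-1/2}$.*

Thus the camera array performs like a direct observation of every frame, at a signal-to-noise ratio set pixel by pixel by (3). For stationary models of this kind, column-row-wise coding matches a dense random matrix without a logarithmic or even a constant loss. The proof is in Appendix C.

## V. System Advantages and Limits

The control signals need very little storage. Let the arrays $r$ and $c$ be independent of each other, each consisting of four-wise independent uniform signs. Consider a product of at most four distinct mask entries from at most two pixels. Either its $r$-factors are all distinct or its $c$-factors are, so its mean is zero. The design is therefore admissible. Such arrays can be generated from $O(\log N)$ random bits [19]. Hence Theorems 1–3 hold for column-row-wise cameras with a seed of $O(\log N)$ bits each.

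Under a log-concave model the posterior is again log-concave. Its mean can therefore be approximated by standard sampling algorithms [20].

Our theorems concern a video drawn from the model and recovered optimally. The corresponding statement for every fixed video and every convex program is false. Write $x^t$ for frame $t$ of $x$, viewed as a matrix, and $\|\cdot\|_*$ for the nuclear norm.

**Theorem 4.** *Fix $K\ge1$ and $T\ge2$, and let $N_x=N_y=n$. Recover $f=0$ from noiseless readings by minimizing*

$$
\rho(x)=\sum_t\|x^t\|_*-\frac{2^{K+2}}{n}\sum_{p,t}x_p(t)
$$

*over the videos $x\in[-1,1]^N$ that agree with the readings. With probability tending to one as $n\to\infty$, recovery succeeds with one pixel-wise camera and fails with $K$ column-row-wise cameras.*

The proof, in Appendix D, uses the fact that column-row-wise cameras annihilate certain videos with rank-one frames.

## VI. Conclusions

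For log-concave video models with bounded intensities and a fixed Gaussian noise level, row and column control asymptotically achieves the same optimal performance as independent control of every pixel. The comparison is uniform in the model, the resolution and the number of frames.

We have not proved a restricted isometry property, nor equality of errors for models that are not log-concave. The exponents are probably not optimal, and the bounds are not numerically sharp for the small arrays simulated in [1].

## Appendix A: Proof of the Information Comparison

For an $N\times N$ matrix $M$, let $M_{pq}$ denote its $T\times T$ block for pixels $p$ and $q$. We use the following standard facts.

**(F1)** Marginals of log-concave laws are log-concave. If $f$ is $s$-strongly log-concave and $L^\top L\succeq s'I$, then the posterior given $Lf+z$ is $(s+s')$-strongly log-concave. When $s+s'>0$, its covariance is at most $(sI+L^\top L)^{-1}$ [21].

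**(F2)** If $\mu$ is $s$-strongly log-concave with $s>0$, then $\mathrm{Var}_\mu\,\phi\le s^{-1}\mathbb E_\mu\|\nabla\phi\|^2$. Also, the squared distance between the means of $\nu$ and $\mu$ is at most $(2/s)\,\mathrm{KL}(\nu\|\mu)$ [22].

**(F3)** Observe $Lf+z$ with $L^\top L=H+tH'$, where $H,H'\succeq0$, and let $\Sigma$ be the posterior covariance. The derivative in $t$ of the mutual information is $\frac12\mathbb E\,\mathrm{tr}(H'\Sigma)$, and that of $\mathbb E\Sigma$ is $-\mathbb E\,\Sigma H'\Sigma$ [23].

**(F4)** Let $x$ be log-concave and $B$ an independent Brownian motion. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $x$ given $(ux+B_u)_{u\le t}$. Then $dm_t=\Sigma_t\,dW_t$ for a Brownian motion $W$, and $m_\infty=x$. In particular, $\int_0^\infty\mathbb E\Sigma_t^2\,dt=\Sigma_0$ [13], [17].

Admissibility enters only through moments. Let $D(M)$ be the $P\times P$ diagonal matrix with entries $\mathrm{tr}M_{pp}/T$. For symmetric $M$ and $M'$ we have $\mathbb EA^\top A=I/T$, $\mathbb EAMA^\top=D(M)$, and

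$$
T^2\,\mathbb E\langle AMA^\top,AM'A^\top\rangle
=\langle M,M'\rangle+\sum_p\big(\mathrm{tr}M_{pp}\,\mathrm{tr}M'_{pp}+\langle M_{pp},M'_{pp}\rangle\big)-2\sum_{i=1}^NM(i,i)M'(i,i). \tag{5}
$$

Indeed, an entry $(p,q)$ with $p\ne q$ contributes $\langle M_{pq},M'_{pq}\rangle$. The entry $(p,p)$ contributes the product of the two traces, plus twice the inner product of the off-diagonal parts of $M_{pp}$ and $M'_{pp}$. It follows that

$$
\mathbb E\|AMA^\top-D(M)\|_F^2\le2\|M\|_F^2/T^2. \tag{6}
$$

**Lemma 1.** *Let $x$ be $s$-strongly log-concave, $s>0$, with covariance $\Sigma$. Put $v_p=\mathrm{tr}\Sigma_{pp}/T$ and $V=\sum_pv_p$. For an admissible camera independent of $x$,*

$$
0\le\frac12\sum_p\log\Big(1+\frac{v_p}{\sigma^2}\Big)-I(x;Ax+\sigma z\mid A)\le\frac6{\sigma^2}\sqrt{\frac{PV}{sT}} .
$$

*Proof.* Assume $\mathbb Ex=0$ and write $\eta=\sqrt{PV/(sT)}$. Run the process of (F4) independently of $A$. By (F1), $\Sigma_t\preceq(s+t)^{-1}I$. For each fixed $A$, we couple $Ax=\int_0^\infty A\Sigma_t\,dW_t$ with a Gaussian vector.

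*Step 1: removing the correlations between pixels.* Put $Q_t=A\Sigma_t^2A^\top$ and $D_t=D(\Sigma_t^2)$. Choose a measurable polar decomposition $A\Sigma_t=Q_t^{1/2}O_t$ with $O_tO_t^\top=I_P$. By Lévy's characterization, $W'=\int O_t\,dW_t$ is a Brownian motion in $\mathbb R^P$. We have $Ax=\int_0^\infty Q_t^{1/2}dW'_t$, and we define

$$
X=\int_0^\infty D_t^{1/2}\,dW'_t .
$$

The Powers–Størmer inequality [24] gives

$$
\|Q_t^{1/2}-D_t^{1/2}\|_F^2\le\|Q_t-D_t\|_*\le\sqrt P\,\|Q_t-D_t\|_F .
$$

Since $\Sigma_t$ is independent of $A$, we can apply (6), with $\|\Sigma_t^2\|_F^2\le(s+t)^{-2}\,\mathrm{tr}\Sigma_t^2$. The Itô isometry, Cauchy–Schwarz and (F4) then yield

$$
\mathbb E\|Ax-X\|^2\le\frac{\sqrt{2P}}T\int_0^\infty\frac{(\mathbb E\,\mathrm{tr}\Sigma_t^2)^{1/2}}{s+t}\,dt
\le\frac{\sqrt{2P}}T\sqrt{\frac{\mathrm{tr}\Sigma}{s}}=\sqrt2\,\eta. \tag{7}
$$

*Step 2: making the variances deterministic.* Let $\tau_p(t)=\int_0^tD_u(p,p)\,du$ and $\tau_p=\tau_p(\infty)$. With $\Pi_p$ the coordinate projection onto pixel $p$, Itô's formula gives

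$$
\|x_p\|^2=T\tau_p+2\int_0^\infty\langle\Sigma_t\Pi_pm_t,\,dW_t\rangle .
$$

The last term has mean zero and variance at most $4\int_0^\infty(s+t)^{-2}\,Tv_p\,dt=4Tv_p/s$. The left side has mean $Tv_p$ and, by (F2), variance at most $4Tv_p/s$. Hence

$$
\sum_p\mathbb E|\tau_p-v_p|\le4\sum_p\sqrt{\frac{v_p}{sT}}\le4\eta. \tag{8}
$$

Stop each coordinate when its quadratic variation reaches $v_p$, and supply any missing variance with independent noise:

$$
S_p=\int_0^\infty\mathbf 1_{\{\tau_p(t)<v_p\}}\sqrt{D_t(p,p)}\;dW'_t(p),
\qquad G_p=S_p+\sqrt{(v_p-\tau_p)_+}\;z_p .
$$

The martingales defining the $S_p$ are orthogonal. For $u\in\mathbb R^P$, the associated complex exponential martingale is bounded, so

$$
\mathbb E\Big[\exp\Big(i\langle u,S\rangle+\tfrac12\sum_pu_p^2\min(\tau_p,v_p)\Big)\,\Big|\,A\Big]=1 .
$$

Integrating out $z$ gives $\mathbb E[e^{i\langle u,G\rangle}\mid A]=\exp(-\frac12\sum_pu_p^2v_p)$. Thus, for every $A$, the vector $G$ has law $\mathcal N(0,\mathrm{diag}(v_p))$. Moreover, $\mathbb E(X_p-G_p)^2=\mathbb E|\tau_p-v_p|$. By (7) and (8),

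$$
\mathbb E\|Ax-G\|^2\le2(\sqrt2+4)\eta\le11\eta .
$$

*Step 3: passing to information.* Let $\nu_A$ be the law of $Ax+\sigma z$ given $A$, and let $\gamma=\mathcal N(0,\mathrm{diag}(v_p+\sigma^2))$. Joint convexity of relative entropy, applied to the coupling above, gives

$$
\mathbb E\,\mathrm{KL}(\nu_A\|\gamma)\le\frac{11\eta}{2\sigma^2}.
$$

The differential entropy of $\nu_A$ is $-\mathrm{KL}(\nu_A\|\gamma)-\int\log\gamma\,d\nu_A$. After averaging over $A$, coordinate $p$ has second moment exactly $v_p+\sigma^2$. The second term therefore averages to the entropy of $\gamma$. Subtracting the entropy of $\sigma z$ gives

$$
I(x;Ax+\sigma z\mid A)=\frac12\sum_p\log\Big(1+\frac{v_p}{\sigma^2}\Big)-\mathbb E\,\mathrm{KL}(\nu_A\|\gamma),
$$

which proves the lemma. ∎

*Proof of Theorem 1.* Introduce an auxiliary observation $g=\sqrt s\,f+z$. Given $f$ and $\Xi$, the readings are independent of $(g,\omega)$. Therefore

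$$
0\le I_{\mathcal D}(K)-I(f;Y\mid\Xi,g,\omega)=I(g,\omega;Y\mid\Xi)\le H(\omega)+\frac{sN}2. \tag{9}
$$

The last step uses data processing and $I(f;g\mid\omega)\le sN/2$, which follows from (F3).

Now change the cameras from $\mathcal D$ to $\mathcal D'$ one at a time. At each step, condition on $g$, $\omega$, and the masks and readings of the other $K-1$ cameras. The resulting posterior is $s$-strongly log-concave, is independent of the remaining mask, and satisfies $\mathbb EV\le P$.

By the chain rule, the step changes only the information contributed by the remaining camera. Lemma 1 places this contribution in the same interval for both designs. The expected length of that interval is at most $6P/(\sigma^2\sqrt{sT})$. Summing over the steps and using (9),

$$
|I_{\mathcal D}(K)-I_{\mathcal D'}(K)|\le H(\omega)+\frac{sTP}2+\frac{6KP}{\sigma^2\sqrt{sT}} .
$$

The choice $sT=(K/\sigma^2)^{2/3}$ gives (2). ∎

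## Appendix B: Proof of the Error Comparison

In this appendix $C_1,C_2,C_3$ are absolute constants. We need the following result of Guan [16]; see also [17].

**Guan's bound.** *If $x\in\mathbb R^d$ is log-concave and compactly supported, with mean zero and identity covariance, then the process in (F4) satisfies $\mathbb E\,\mathrm{tr}\Sigma_t^2\le C_1d$ for all $t\ge0$.*

For $\Lambda>0$, let $\mathrm{tr}_\Lambda\Sigma$ denote the sum of the eigenvalues of $\Sigma$ that exceed $\Lambda$. The first lemma shows that a small amount of information can remove little variance outside the corresponding eigenspaces.

**Lemma 2.** *Let $x$ be log-concave and compactly supported, with covariance $\Sigma$. If $I(x;w)\le\iota$, then*

$$
\mathbb E\big\|\mathbb E[x\mid w]-\mathbb Ex\big\|^2\le\mathrm{tr}_\Lambda\Sigma+C_3\sqrt{\Lambda\,\iota\,\mathrm{tr}\Sigma}.
$$

*Proof.* First let $x\in\mathbb R^d$ have mean zero and identity covariance, and let $g=\sqrt t\,x+z$. Then

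$$
\mathbb E\|\mathbb E[x\mid w]\|^2\le\mathbb E\|\mathbb E[x\mid g]\|^2+\mathbb E\big\|\mathbb E[x\mid g,w]-\mathbb E[x\mid g]\big\|^2 .
$$

The first term equals $\int_0^t\mathbb E\,\mathrm{tr}\Sigma_u^2\,du$, which is at most $C_1td$. By (F1) and (F2), the second is at most $(2/t)\,I(x;w\mid g)\le2\iota/t$. Optimizing $t$ gives the bound $C_2\sqrt{d\iota}$.

In general, the eigenspaces with eigenvalue above $\Lambda$ contribute at most $\mathrm{tr}_\Lambda\Sigma$. For $j\ge0$, consider the eigenspaces with eigenvalues in $(2^{-j-1}\Lambda,\,2^{-j}\Lambda]$. Their total dimension $d_j$ is at most $2^{j+1}\mathrm{tr}\Sigma/\Lambda$. The projection of $x$ onto them is log-concave and has mutual information at most $\iota$ with $w$. After whitening, the first case bounds its contribution by

$$
2^{-j}\Lambda\,C_2\sqrt{d_j\iota}\le C_2\sqrt{2^{1-j}\Lambda\,\iota\,\mathrm{tr}\Sigma}.
$$

Summing over $j$ proves the lemma. ∎

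The second lemma shows that cameras remove the large eigenvalues quickly.

**Lemma 3.** *Let $x\in[-1,1]^N$ have covariance $\Sigma$, and let $\sigma\le1$. One independent admissible camera lowers the expected trace of the covariance by at least $\mathrm{tr}_\Lambda\Sigma\,/\,(1+3T/\Lambda)$.*

*Proof.* Center $x$. Let $\Pi$ project onto the eigenspaces with eigenvalue above $\Lambda$, and put $\theta=\mathrm{tr}_\Lambda\Sigma$. Then $\mathrm{tr}\Pi\le\theta/\Lambda$. The estimator $\beta\,\Pi A^\top y$ has expected squared error

$$
\mathrm{tr}\Sigma-\frac{2\beta\theta}T+\beta^2\Big(\mathbb E\langle A\Pi A^\top,A\Sigma A^\top\rangle+\frac{\sigma^2\,\mathrm{tr}\Pi}T\Big).
$$

Use (5), together with $\langle\Pi_{pp},\Sigma_{pp}\rangle\le\mathrm{tr}\Pi_{pp}\,\mathrm{tr}\Sigma_{pp}$ and $\mathrm{tr}\Sigma_{pp}\le T$. The expression in parentheses is then at most $\theta/T^2+3\theta/(\Lambda T)$. The choice $\beta=T/(1+3T/\Lambda)$ gives the stated reduction, and the posterior mean does at least as well. ∎

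*Proof of Theorem 2.* Put $R=(K/\sigma^2)^{2/3}\ge1$. Write $I_{\mathcal D}(k,s)$ and $\mathrm{mse}_{\mathcal D}(k,s)$ for the two figures of merit when $g=\sqrt s\,f+z$ is observed in addition to $k$ cameras.

The posterior given $g$ is log-concave and supported in the cube. Theorem 1 applied to it gives $|I_{\mathcal D}(K,s)-I_{\mathcal D'}(K,s)|\le7PR$ for every $s\ge0$. By (F3), the information is concave in $s$, with derivative $N/2$ times the error. Hence

$$
\mathrm{mse}_{\mathcal D}(K,s)\le\frac{2}{Ns}\big(I_{\mathcal D}(K,s)-I_{\mathcal D}(K,0)\big)
\le\mathrm{mse}_{\mathcal D'}(K)+\frac{28R}{sT}. \tag{10}
$$

It remains to replace $g$ by cameras. Let $\Sigma^{(k)}$ be the posterior covariance after $k$ cameras of design $\mathcal D$, without $g$. Its expected trace can fall by at most $N$ in total. By Lemma 3, some $k\in\{K,\dots,K+J-1\}$ therefore satisfies

$$
\mathbb E\,\mathrm{tr}_\Lambda\Sigma^{(k)}\le\frac NJ\Big(1+\frac{3T}\Lambda\Big).
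$$

Apply Lemma 2 to the posterior after these $k$ cameras, with $w=g$ and $\iota=sN/2$. Since additional cameras never increase the error,

$$
\mathrm{mse}_{\mathcal D}(K+J)\le\mathrm{mse}_{\mathcal D}(k)\le\mathrm{mse}_{\mathcal D}(K,s)+\frac{1+3T/\Lambda}J+C_3\sqrt{\Lambda s}. \tag{11}
$$

Choose $s=84R/(\epsilon T)$ and $\Lambda=\epsilon^2/(9C_3^2s)$. The last terms of (10) and (11) then both equal $\epsilon/3$. Also $T/\Lambda=756\,C_3^2R/\epsilon^3$, so the remaining error term is at most $\epsilon/3$ once $J\ge CR/\epsilon^4$. ∎

## Appendix C: Proof of the Error Formula

In this appendix constants depend only on $\alpha$ and $\sigma$. Every posterior is $\alpha$-strongly log-concave, so its covariance is at most $I/\alpha$.

*The minimizer.* Let $\Sigma$ be the posterior covariance in the denoising problem, and let $\tilde\Sigma_{pq}=\sqrt{\lambda_p\lambda_q}\,\Sigma_{pq}$. By (F1), $0\preceq\tilde\Sigma\preceq I$. By (F3), the Hessian of $I_G$ in the variables $\log\lambda_p$ has entries

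$$
\tfrac12\,\mathbb E\big[\delta_{pq}\,\mathrm{tr}\tilde\Sigma_{pp}-\|\tilde\Sigma_{pq}\|_F^2\big].
$$

Since $\sum_q\|\tilde\Sigma_{pq}\|_F^2=\mathrm{tr}(\tilde\Sigma^2)_{pp}\le\mathrm{tr}\tilde\Sigma_{pp}$, this matrix is diagonally dominant and positive semidefinite. The remaining part of $\Psi$ is strictly convex and coercive in these variables. Hence the minimizer exists and is unique, and its first-order condition is (3).

*A sum rule.* Let $F(j,\lambda)$ be the information provided by $j$ cameras together with the denoising observation $\lambda$. Take deterministic vectors $\Delta^1,\dots,\Delta^K$ with $0<\Delta^j_p\le1/(\sigma^2T)$, and put $\lambda^j=\sum_{i>j}\Delta^i$. Let $v_p^j$ be the posterior variance per frame of pixel $p$, given $j-1$ cameras and the observation $\lambda^j$. Lemma 1 and (F3) give, respectively,

$$
F(j,\lambda^j)=F(j-1,\lambda^j)+\tfrac12\sum_p\mathbb E\log(1+v_p^j/\sigma^2)+O(P/\sqrt T),
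$$

$$
F(j-1,\lambda^{j-1})=F(j-1,\lambda^j)+\tfrac T2\sum_p\Delta_p^j\,\mathbb Ev_p^j+O(P/T).
$$

Subtract these, sum over $j$, and use the identity

$$
\tfrac12T\Delta v+\psi(\sigma^2T\Delta)-\tfrac12\log(1+v/\sigma^2)=\psi\big(T\Delta(\sigma^2+v)\big).
$$

The result is

$$
I_G(\lambda^0)+\sum_{j,p}\psi(\sigma^2T\Delta_p^j)-I_{\mathcal D}(K)
=\sum_{j,p}\mathbb E\,\psi\big(T\Delta_p^j(\sigma^2+v_p^j)\big)+O(N/\sqrt T). \tag{12}
$$

Since $\psi\ge0$, the choice $\Delta^j=\lambda^*/K$ shows that $I_{\mathcal D}(K)\le\Psi(\lambda^*)+O(N/\sqrt T)$.

*Concentration for the pixel-wise design.* We claim that, for this design,

$$
\sum_p\mathrm{Var}\,v_p^j=O(P/T). \tag{13}
$$

Fix the masks and write all observations as $w=Lf+z$. Let $x$ be a posterior sample, with mean $m$ and covariance $\Sigma$. The derivative of $Tv_p^j$ with respect to $w$ in a unit direction $u$ is the posterior covariance of $\langle u,Lx\rangle$ and $\|x_p-m_p\|^2$. By (F1), $L\Sigma L^\top\preceq I$. By (F2), the square of this derivative is therefore at most $4T/\alpha^2$. Applying the variance inequality of (F2) to $f$ and to $z$ gives

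$$
\mathrm{Var}(v_p^j\mid\Xi)\le\frac{4\,(1+\|L\|^2/\alpha)}{\alpha^2T}.
$$

The norm of a sign matrix with $T$ columns, at most $T$ rows and independent entries exceeds $C(\sqrt T+a)$ with probability at most $2e^{-a^2}$ [25]. Since $\log P\le T$ and $\lambda^j_p\le\sigma^{-2}$, a union bound over the pixels gives $\mathbb E\|L\|^2=O(1)$.

Next consider $\bar v_p=\mathbb E[v_p^j\mid\Xi]$ as a function of the at most $KP$ independent measurement rows. Deleting one row increases every $\bar v_p$. By (F3), these increases sum to at most $1/(\alpha^2\sigma^2T)$. The Efron–Stein inequality thus gives $\sum_p\mathrm{Var}\,\bar v_p\le KP/(\alpha^2\sigma^2T)^2$. This proves (13).

*The lower bound.* For the pixel-wise design, choose

$$
\Delta_p^j=\frac1{T(\sigma^2+\mathbb Ev_p^j)}
$$

successively for $j=K,\dots,1$. On the right side of (12), the arguments of $\psi$ now have mean one and lie in a fixed compact subinterval of $(0,\infty)$. By (13), the sum is $O(KP/T)$. By convexity of $\psi$, the left side is at least $\Psi(\lambda^0)-I_{\mathcal D}(K)$, and $\Psi(\lambda^0)\ge\Psi(\lambda^*)$. This proves the first bound in (4) for pixel-wise coding.

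Now exchange the cameras one at a time as in Appendix A, with $s=\alpha$ and no auxiliary observation. This transfers the bound to every admissible design at a cost of $O(KP/\sqrt T)$.

*The error.* Return to (12) with $\Delta^j=\lambda^*/K$ and any admissible design. Its left side is now known to be $O(N/\sqrt T)$. Put $a_j=\frac1P\sum_p\mathbb Ev_p^j$ and $a^*=\frac1P\sum_pe_p(\lambda^*)$. On the relevant interval, $\psi(x)\ge c(x-1)^2$. Hence (3) and Jensen's inequality give

$$
\sum_j(a_j-a^*)^2=O(\sqrt T).
$$

By (F3), adding one camera or one increment $\Delta^j$ changes the error by $O(1/T)$. Therefore $|a_j-\mathrm{mse}_{\mathcal D}(K)|=O((K-j+1)/T)$.

If $K\ge T^{5/6}$, one of the largest $\lceil T^{5/6}\rceil$ indices $j$ satisfies $|a_j-a^*|=O(T^{-1/6})$, and the second bound in (4) follows. If $K<T^{5/6}$, both $a^*$ and $\mathrm{mse}_{\mathcal D}(K)$ are within $O(K/T)$ of the average prior variance, and the bound follows again.

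*Stationary models.* By uniqueness and symmetry, $\lambda^*$ is constant across pixels. On constant vectors,

$$
\Psi(\lambda)=I_G(\lambda)+KP\,\psi\!\left(\frac{\sigma^2N\lambda}{KP}\right).
$$

This is the function associated with one pixel, $N$ frames and $KP$ cameras. Pixel-wise coding for that system is exactly the dense matrix in the theorem. Applying (4) to it completes the proof. ∎

## Appendix D: Proof of the Separation for a Fixed Video

Put $b=2^{K+2}$. For column-row-wise coding, let $\mathcal U$ be the set of rows with $r(u,1)=r(u,2)$ in every camera. Let $\mathcal V$ be the set of columns with $c(v,1)=-c(v,2)$ in every camera. With probability tending to one, both sets have at least $2^{-K-1}n$ elements.

Let $x^1=x^2$ be the indicator matrix of $\mathcal U\times\mathcal V$, and let the other frames vanish. All readings of $x$ are zero. With $a=\sqrt{|\mathcal U||\mathcal V|}$, we have $\rho(x)=2a(1-ba/n)<0$. Thus $f=0$ is not a minimizer.

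For one pixel-wise camera, every feasible $x$ satisfies $\sum_t\xi(p,t)x_p(t)=0$. Multiply by $\sum_{t'}\xi(p,t')$ and sum over $p$ to obtain

$$
\sum_{p,t}x_p(t)=-\sum_t\sum_{t'\ne t}\langle\xi^t\circ\xi^{t'},x^t\rangle,
$$

where $\circ$ is the entrywise product. Each $\xi^t\circ\xi^{t'}$ is an $n\times n$ matrix of independent signs. With probability tending to one, all these matrices have norm at most $C\sqrt n$ [25]. Hence

$$
\rho(x)\ge\Big(1-\frac{CbT}{\sqrt n}\Big)\sum_t\|x^t\|_*,
$$

and $f=0$ is the unique minimizer for large $n$. ∎

## References

[1] R. Pournaghi and X. Wu, "Coded acquisition of high frame rate video," arXiv:1308.4458, 2013.

[2] D. Reddy, A. Veeraraghavan, and R. Chellappa, "P2C2: Programmable pixel compressive camera for high speed imaging," in *Proc. CVPR*, 2011.

[3] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, 2015.

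[4] S. Jalali and X. Yuan, "Snapshot compressed sensing: Performance bounds and algorithms," *IEEE Trans. Inf. Theory*, 2019.

[5] M. Zhao and S. Jalali, "Theoretical characterization of effect of masks in snapshot compressive imaging," arXiv:2501.06653, 2025.

[6] H. Monajemi and D. L. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," arXiv:1702.03062, 2017.

[7] D. Akhtiamov *et al.*, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

[8] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, 2011.

[9] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, 2018.

[10] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

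[11] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024.

[12] B. Klartag, "A central limit theorem for convex sets," *Invent. Math.*, 2007.

[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[14] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[15] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[16] Q. Guan, "A note on Bourgain's slicing problem," arXiv:2412.09075, 2024.

[17] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[18] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

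[19] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[22] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[23] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[24] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

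[25] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
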